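# A Chord–Arc Inequality for Detailed-Balanced Kinetics, with Applications to Nudging Induced Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in a closed, isothermal mass-action system with detailed balance, the total extent of all reactions over any time interval is at most a constant times the net change in composition. The constant depends only on the stoichiometry. It does not depend on the rate constants, the equilibrium constants, the time interval, or the initial concentrations, which may vanish. External forcing and changes of temperature contribute additive terms.

We give two applications to isothermal kinetics with concentrations in $[\delta,1]$. First, the logarithm of the sensitivity of a closed system is $O(1/\delta)$ regardless of stiffness, and this order is sharp. Second, under an explicit eigenvalue condition, nudging induced neural networks (NINNs) recover the state from partial observations, up to the network and observation errors. Stiffness enters this estimate only through the eigenvalue, which cannot decrease when a reaction is made faster.

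## 1. Introduction

Consider a reaction mechanism
$$
\partial_t u=\sum_{r=1}^R j_r(u)\,\gamma_r+f(u). \tag{1.1}
$$
Here $u$ is the vector of concentrations, $\gamma_r$ and $j_r$ are the stoichiometric vector and net rate of reaction $r$, and $f$ describes exchange with the surroundings. Such systems are usually stiff, and a common remedy is to train a residual network (ResNet) on the map $u(t)\mapsto u(t+\Delta t)$. Antil, Löhner and Price [1] introduced NINNs, which correct a trained ResNet by feedback in its hidden layers. They applied them to data assimilation and to hydrogen–oxygen ignition.

The error estimate in [1] needs a gain larger than a Lipschitz constant of the network. It also assumes that a fixed share of the error always lies in the nudged neurons. Later analyses of assimilation with learned models [8, 10] likewise start from stability hypotheses on the dynamics, such as Lipschitz and squeezing bounds. For (1.1), the Lipschitz bound given by Gronwall's inequality is exponential in the fastest rate constant. We ask which estimates survive when the rate constants are arbitrary.

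Our main result, Theorem 4.5, shows that every closed isothermal system with detailed balance satisfies
$$
\boxed{\ \sum_{r=1}^R\int_{t_0}^{t_1}|j_r|\,dt\;\le\;C(\gamma_1,\dots,\gamma_R)\,\big|u(t_1)-u(t_0)\big|.\ } \tag{1.2}
$$
Every arc of a trajectory is thus comparable in length to its chord. In particular, a system with total concentration at most $M$ performs at most $CM/a$ oscillations of amplitude $a$, however much free energy it holds. The proof uses only that each reaction runs in the direction of its affinity. It therefore also applies to time-dependent or learned rate laws with this property.

We have not found (1.2) in the literature. The closest results are the following.

- Güntürk and Thao [6] bound the total displacement of relaxed orthogonal projections applied in arbitrary order. This is the linearized form of our problem. Their bound depends on the angles between the subspaces, which degenerate when some concentrations are much smaller than others. Hendrickx and Tsitsiklis [7] prove integrability of the fluxes for linear consensus systems.
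- Stewart [11] bounds a single weighted projection independently of its diagonal weights.
- Thermodynamic speed limits [12] bound the change of composition using the entropy production together with a kinetic factor that grows with the rate constants.
- Al-Radhawi, Angeli and Sontag [2] prove rate-independent nonexpansivity for networks that admit a piecewise linear Lyapunov function of the rates.
- The persistence results of Craciun [3] and OpenAI [9] confine trajectories to invariant regions.

From [9] we borrow the idea of an envelope of affine functions whose active slope meets a slope-dependent tolerance, and the use of its plateau. Lemma 4.1 is a periodic version of this device that is uniform in the weights. Lemma 4.3 is a continuous relative of the sign-preserving rounding of Frank and Tardos [5]. Section 5 uses the relative entropy method, for which see [4].

**Outline:** Section 2 fixes the setting and Section 3 describes the NINNs that we analyze. Section 4 proves (1.2). Section 5 derives the sensitivity and NINN estimates. Section 6 gives examples showing which hypotheses are needed.

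## 2. Objectives and Definitions

We write $|\cdot|$ for the Euclidean norm. Products, quotients and logarithms of vectors are taken componentwise.

### 2.1. Kinetics

There are $n$ species and $R$ reactions $\alpha_r\rightleftharpoons\beta_r$, with $\alpha_r,\beta_r\in\mathbb Z_{\ge0}^n$ and $\gamma_r=\beta_r-\alpha_r$. The mass-action rates are
$$
j_r(x)=j_r^+(x)-j_r^-(x),\qquad j_r^+(x)=k_r^+x^{\alpha_r},\qquad j_r^-(x)=k_r^-x^{\beta_r},
$$
where $k_r^\pm>0$ and $x^\alpha=\prod_i x_i^{\alpha_i}$. *Detailed balance* means that, for some $c\in\mathbb R^n$,
$$
\log(k_r^+/k_r^-)=\gamma_r\cdot c\qquad\text{for all } r.
$$
Then $j_r$ has the sign of the *affinity*
$$
a_r=-\gamma_r\cdot(\log x-c).
$$
The vector $c$ is determined by the temperature. We call (1.1) *isothermal* if the $k_r^\pm$ and $c$ are constant, and *closed* if $f=0$.

### 2.2. Admissible Paths

**Definition 2.1.** An *admissible path* consists of absolutely continuous functions $x:[t_0,t_1]\to(0,\infty)^n$ and $c:[t_0,t_1]\to\mathbb R^n$, and integrable functions $j_r$ and $g$, such that almost everywhere
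$$
x'=\sum_r j_r\gamma_r+g,\qquad\text{and}\qquad j_ra_r>0\ \text{ whenever }j_r\ne0 .
$$
We put $J=\sum_r|j_r|$ and call $\int J\,dt$ the *total extent*.

No rate law is prescribed. The forcing $g$ may represent transport, model error or nudging. Our objective is to bound the total extent with a constant that depends only on the integer vectors $\gamma_r$.

## 3. NINNs

Let $S$ be the time-$\Delta t$ map of (1.1). As in [1], let $\mathcal N=(\mathcal N_1,\dots,\mathcal N_n)$ be a system of scalar-output ResNets trained to approximate $S$. Let $P$ be the coordinate projection onto the observed species. Only their ResNets receive feedback.

Fix one such ResNet. Denote its hidden states by $y_\ell$, its readout vector by $W_{\rm out}$, and the map from layer $\ell$ to the output by $\varphi_\ell$. The Type 2 method of [1] forms the residual $N_\ell=\varphi_\ell(y_\ell)-y^{QoI}$, where $y^{QoI}$ is the observation. It then subtracts $\tau\mu_\ell N_\ell W_{\rm out}/|W_{\rm out}|_1$ from the next hidden state, where $\tau$ is the layer step and $\mu_\ell$ the gain.

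Each correction multiplies the residual by a scalar. With observations $y_k^{QoI}$ at the times $k\Delta t$, the resulting iteration therefore has the form
$$
w_{k+1}=\mathcal N(w_k)-\Theta_k\big(\mathcal N(w_k)-y^{QoI}_{k+1}\big). \tag{3.1}
$$
The matrix $\Theta_k$ is diagonal, vanishes on the unobserved species, and may depend on the state and the data.

**Assumption 3.1.** The entries of $\Theta_k$ on the observed species lie in $[\theta,1]$, for some $\theta\in(0,1]$.

This can be arranged for every trained network with nonzero readouts. Indeed, feedback in the last hidden layer alone gives the constant entry $\tau\mu|W_{\rm out}|^2/|W_{\rm out}|_1$.

## 4. Extent Analysis

In this section $C$ depends only on $\gamma_1,\dots,\gamma_R$. Let $\Gamma$ consist of these vectors and the coordinate unit vectors, and put $A=\max_{\gamma\in\Gamma}|\gamma|_1$.

The reactions decrease the free energy at the rate $\sum_r|j_r||a_r|$. This does not give (1.2), for two reasons: affinities can be arbitrarily small, and the gradient of the free energy can be arbitrarily large. We treat these difficulties in turn.

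### 4.1. Small Affinities

The function $E$ in the first lemma is not assumed to have any regularity.

**Lemma 4.1.** *Let $E:\mathbb R^n\to(0,1]$ be $\mathbb Z^n$-periodic. There are a finite union $\mathcal P$ of cosets of $\mathbb Z^n$, and Lipschitz, positively $1$-homogeneous functions $b_p:[0,\infty)^n\to\mathbb R$ depending only on the coset of $p\in\mathcal P$, with the following property. For all $\lambda\in\mathbb R^n$ and $\omega\in(0,\infty)^n$, every minimizer $p$ in*
$$
W(\lambda,\omega)=\min_{p\in\mathcal P}\Big\{\tfrac12\sum_i\omega_i(\lambda_i-p_i)^2+b_p(\omega)\Big\} \tag{4.1}
$$
*satisfies $|\lambda-p|_\infty<E(p)$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. By homogeneity it suffices to consider weights in the simplex $\Sigma=\{\omega\ge0:|\omega|_1=1\}$.

*Step 1: weights near a given point.* Fix $\bar\omega\in\Sigma$. Let $I$ be its support, let $I'$ be the complement, and put $m=\min_{i\in I}\bar\omega_i$.

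For each $t\in\mathbb R^I$ apply the induction hypothesis to $E(t,\cdot)$ on $\mathbb R^{I'}$, making the same choice for all $t$ in a coset of $\mathbb Z^I$. This gives $\mathcal P_t$, $b^t_{p'}$ and $W_t$. Put
$$
e(t)=\min_{p'\in\mathcal P_t}E(t,p')>0,\qquad \kappa(t)=\tfrac14\,m\,e(t)^2 .
$$
The open sets
$$
U_t=\Big\{\lambda_I:\ \tfrac12\sum_{i\in I}\bar\omega_i(\lambda_i-t_i)^2<\tfrac12\kappa(t)\Big\}
$$
cover $\mathbb R^I$. By compactness of the torus, those with $t$ in some finite union $\mathcal T$ of cosets already cover it. Take the points $p=(t,p')$ with $t\in\mathcal T$ and $p'\in\mathcal P_t$, and set
$$
b_p(\omega)=-\kappa(t)|\omega|_1+b^t_{p'}(\omega_{I'}).
$$
For positive $\omega\in\Sigma$, minimizing over $p'$ with $t$ fixed gives the value
$$
V_t=\tfrac12\sum_{i\in I}\omega_i(\lambda_i-t_i)^2-\kappa(t)+W_t(\lambda_{I'},\omega_{I'}).
$$
There is $L>0$ with $|W_t|\le L|\omega_{I'}|_1$ for all $t\in\mathcal T$. Define a neighborhood $O$ of $\bar\omega$ in $\Sigma$ by
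$$
|\omega_i-\bar\omega_i|<\tfrac13\bar\omega_i\quad(i\in I),\qquad L|\omega_{I'}|_1<\tfrac13\min_{\mathcal T}\kappa .
$$
Let $\omega\in O$ be positive. If $\lambda_I\in U_t$, then $V_t<(\frac23-1+\frac13)\kappa(t)=0$. If $|\lambda_I-t|_\infty\ge e(t)$, then $V_t>(\frac43-1-\frac13)\kappa(t)=0$.

The minimum is therefore negative, and every minimizer $(t,p')$ has $|\lambda_I-t|_\infty<e(t)\le E(t,p')$. The induction hypothesis gives $|\lambda_{I'}-p'|_\infty<E(t,p')$. This proves the required property for $\omega\in O$.

*Step 2: all weights.* Cover $\Sigma$ by finitely many such neighborhoods $O_k$. Choose Lipschitz functions $\psi_k:\Sigma\to[0,1]$ such that $\psi_k=1$ outside $O_k$ and, at every point, at least one $\psi_k$ vanishes. Let $B$ bound all the functions $|b_p|$ on $\Sigma$.

Add $B|\omega|_1\psi_k(\omega/|\omega|_1)$ to each $b_p$ of the $k$th family, and take the union of the families. If a point occurs in several families, keep the minimum of its functions.

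At a positive $\omega\in\Sigma$, a family with $\psi_k(\omega)=0$ gives a negative value in (4.1). A family with $\omega\notin O_k$ gives only nonnegative values. Every minimizer is thus a minimizer within a family with $\omega\in O_k$, and Step 1 applies. ∎

**Lemma 4.2.** *There are $\eta\in(0,1)$ and $C$ such that, for every $h\in(0,1]$, some locally Lipschitz function $\Phi_h(x,c)$ satisfies*
$$
\frac{d\Phi_h}{dt}\le-\eta\sum_{|a_r|<\eta h/2}|j_r|+C\sum_{|a_r|\ge\eta h/2}|j_r|+ChJ+C\big(|g|+|x||c'|\big) \tag{4.2}
$$
*almost everywhere along every admissible path.*

*Proof.* Let $d(p)$ be the minimum of $1$ and all nonzero numbers $|\gamma\cdot p-k|$ with $\gamma\in\Gamma$ and $k\in\mathbb Z$. This function is positive, and it is periodic because $\Gamma\subset\mathbb Z^n$. Apply Lemma 4.1 with $E=d/(4A)$, and put $\eta=\frac12\min_{\mathcal P}d$.

A minimizer $p$ at $(\lambda,\omega)$ has $|\gamma\cdot(\lambda-p)|<d(p)/4$ for all $\gamma\in\Gamma$. Hence
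$$
\gamma\cdot p>0\ \Rightarrow\ \gamma\cdot\lambda>\eta,\qquad
\gamma\cdot p<0\ \Rightarrow\ \gamma\cdot\lambda<-\eta . \tag{4.3}
$$
Taking unit vectors for $\gamma$ shows that $0\in\mathcal P$ and that $p=0$ is the minimizer at $\lambda=0$.

*Step 1: a bounded substitute for $\lambda$.* For almost every $\lambda$ we have $\nabla_\lambda W=\omega(\lambda-p)$, with $p$ a minimizer. Since $|\lambda-p|_\infty<1$, we have $|\partial_{\lambda_i}W|\le\omega_i$, and $W$ is $C$-Lipschitz in $\omega$.

Let $\bar W$ be the convolution of $W$ in $\lambda$ with a fixed smooth, even probability density supported in $\{|\lambda|_\infty\le\eta/(2A)\}$. Put
$$
\xi=\nabla_\lambda\bar W,\qquad \ell=\xi/\omega,\qquad H=\nabla_\lambda^2\bar W .
$$
Then $|\ell|_\infty\le1$. Placing one derivative on the density shows that $\xi$ is $C$-Lipschitz in $\omega$ and that $|H_{ik}|\le C\omega_k$. Consequently
$$
|H(v/\omega)|\le C|v|\qquad\text{for all }v\in\mathbb R^n. \tag{4.4}
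$$
Suppose that $|\gamma_r\cdot\lambda|<\eta/2$. By (4.3), all minimizers entering the convolution satisfy $\gamma_r\cdot p=0$. Since the density is even, $(\gamma_r/\omega)\cdot\xi=\gamma_r\cdot\lambda$. Differentiating this identity in $\lambda$, and using the symmetry of $H$, we obtain
$$
\gamma_r\cdot\ell=\gamma_r\cdot\lambda\quad\text{and}\quad H(\gamma_r/\omega)=\gamma_r
\qquad\text{if }|\gamma_r\cdot\lambda|<\eta/2. \tag{4.5}
$$

*Step 2: a polytope and its support function.* Put $s_p(\omega)=\frac12\sum_i\omega_ip_i^2+b_p(\omega)-b_0(\omega)$ and
$$
Q_\omega=\{q:\ p\cdot q\le s_p(\omega)\ \text{ for all }p\in\mathcal P\}.
$$
A point $q$ lies in $Q_\omega$ exactly when $0$ is a minimizer at $(q/\omega,\omega)$. Thus $0\in Q_\omega$, and $|q/\omega|_\infty<1$ on $Q_\omega$.

The finitely many inequalities with $|p|_\infty\le2$ already define $Q_\omega$. Otherwise, let $q\notin Q_\omega$ satisfy them. The segment from $0$ to $q$ contains a point $\tilde q\notin Q_\omega$ with $|\tilde q/\omega|_\infty<1$. A minimizer at $\tilde q/\omega$ has $|p|_\infty<2$, and its inequality fails at $\tilde q$. This is impossible, since it holds at both ends of the segment.

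Let $N(\ell,\omega)=\max_{q\in Q_\omega}q\cdot\ell$. By linear programming duality,
$$
N(\ell,\omega)=\min\Big\{\sum_{|p|_\infty\le2}t_ps_p(\omega):\ t_p\ge0,\ \sum t_pp=\ell\Big\}.
$$
The minimum is attained at a vector $(t_p)$ supported on linearly independent points $p$, for which $\sum t_p\le C|\ell|$. Hence
$$
|N(\ell,\omega)-N(\ell,\tilde\omega)|\le C|\ell||\omega-\tilde\omega|. \tag{4.6}
$$
Let $q$ be a maximizer, and put $\lambda^*=q/\omega$. By complementary slackness, $\ell$ is a nonnegative combination of minimizers at $(\lambda^*,\omega)$. If $\gamma_r\cdot\ell>0$, one of these has $\gamma_r\cdot p>0$, and similarly for the opposite sign. So (4.3) gives
$$
\gamma_r\cdot\ell>0\ \Rightarrow\ \gamma_r\cdot\lambda^*>\eta,\qquad
\gamma_r\cdot\ell<0\ \Rightarrow\ \gamma_r\cdot\lambda^*<-\eta . \tag{4.7}
$$

*Step 3: differentiation along a path.* Set
$$
\lambda=\frac{\log x-c}{h},\qquad \omega=x,\qquad \Phi_h(x,c)=h\,N\big(\ell(\lambda,\omega),\omega\big).
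$$
All these quantities are absolutely continuous along an admissible path. Fix a time $t$ at which they are differentiable, and let $q$ be a maximizer at that time. By (4.6), for $s<t$,
$$
N(\ell(s),\omega(s))\ge q\cdot\ell(s)-C|\omega(t)-\omega(s)|.
$$
Therefore $N'\le q\cdot\ell'+C|x'|$ at time $t$. Moreover,
$$
q\cdot\ell'=\lambda^*\cdot(\xi'-\ell\,\omega'),\qquad |\xi'-H\lambda'|\le C|x'|,\qquad h\lambda'=\frac{x'-xc'}{\omega}.
$$
Since $|\lambda^*|_\infty\le1$ and $|\ell|_\infty\le1$, it follows that
$$
\frac{d\Phi_h}{dt}\le\lambda^*\cdot H\Big(\frac{\sum_rj_r\gamma_r+g-xc'}{\omega}\Big)+Ch|x'|.
$$
Consider a reaction with $|a_r|<\eta h/2$ and $j_r\neq0$. By (4.5) its contribution is $j_r\,\gamma_r\cdot\lambda^*$, and $\gamma_r\cdot\ell=-a_r/h$ has the sign opposite to $j_r$. By (4.7) the contribution is at most $-\eta|j_r|$. The remaining terms are bounded using (4.4) and $|x'|\le CJ+|g|$. ∎

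### 4.2. Large Affinities

Write $[s]_B=\max(-B,\min(s,B))$. The next lemma compresses $\mathbb R^N$ into a bounded set. For each of finitely many linear forms, it preserves the sign and all small values.

**Lemma 4.3.** *Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^N$. There is a bounded Lipschitz map $T:\mathbb R^N\to\mathbb R^N$ such that $T_k(v)$ depends only on $v_1,\dots,v_k$, and*
$$
[L(Tv)]_1=[L(v)]_1\qquad\text{for all }L\in\mathcal L,\ v\in\mathbb R^N .
$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $v=(v',v_N)$. The forms involving $v_N$ can be written as $\rho_i\,(v_N-e_i(v'))$ with $\rho_i\neq0$. Choose $B\ge1$ with $B|\rho_i|\ge1$ for all $i$.

Apply the induction hypothesis to the remaining forms together with all the forms $(e_k-e_i)/(3B)$. This gives the first $N-1$ components $T'(v')$. If no form involves $v_N$, take $T_N=0$. Otherwise put
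$$
\tilde e_i=e_i(T'v'),\qquad t_i=v_N-e_i(v'),\qquad D=2B+2\sup_{i,v'}|\tilde e_i| .
$$
Let $\psi$ be the continuous function that equals $-D$ on $(-\infty,-2B]$, is affine on $[-2B,-B]$, and equals $\min(t,B)$ for $t\ge-B$. Note that $\psi(t)\le t$ for $t\ge-2B$. Define
$$
T_N(v)=\max_k\{\tilde e_k+\psi(t_k)\}.
$$
This function is bounded and Lipschitz. It suffices to show that $[T_N-\tilde e_i]_B=[t_i]_B$ for each $i$.

If $t_i\ge-B$, then $T_N-\tilde e_i\ge\min(t_i,B)$. It remains to check, when $t_i<B$, that
$$
\tilde e_k-\tilde e_i+\psi(t_k)\le\max(t_i,-B)\qquad\text{for every }k.
$$
If $t_k\le-2B$, this follows from the choice of $D$. Otherwise $e_k(v')-e_i(v')=t_i-t_k<3B$, and there are two cases.

- If $t_i-t_k>-3B$, then $\tilde e_k-\tilde e_i=t_i-t_k$, and the left side is at most $t_i$.
- If $t_i-t_k\le-3B$, then $\tilde e_k-\tilde e_i\le-3B$, and the left side is at most $-2B$. ∎

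We now apply this compression to the logarithms of the concentrations, taken from the largest to the smallest. The result is a gradient up to an exponentially small error.

**Lemma 4.4.** *There is $C$ such that, for every $K\ge1+A\log n$, some locally Lipschitz function $\Psi_K(x,c)$ satisfies*
$$
\frac{d\Psi_K}{dt}\le-\sum_r|j_r|\min(|a_r|,1)+Ce^{-K}J+CK\big(|g|+|x||c'|\big) \tag{4.8}
$$
*almost everywhere along every admissible path.*

*Proof.* Apply Lemma 4.3 on $\mathbb R^{2n}$, with variables ordered as $(c_1,\dots,c_n,v_1,\dots,v_n)$, to the forms
$$
v_k-v_{k-1}\quad(2\le k\le n),\qquad L_{r,\pi}(c,v)=\sum_i\gamma_{r,i}\,(v_{\pi(i)}-c_i),
$$
where $\pi$ ranges over all permutations. Write
$$
(\tilde c,\tilde v)=K\,T(c/K,v/K).
$$
This map is bounded by $CK$, has a Lipschitz constant independent of $K$, and preserves $[L]_K$ for each listed form $L$. The vector $\tilde c$ depends only on $c$.

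Put $s_0=0$, $s_k=\tilde v_k-v_k$ and $\sigma_k=s_k-s_{k-1}$. Then $\sigma_k$ is a $C$-Lipschitz function of $(c,v_1,\dots,v_k)$, and
$$
\sigma_k=0\qquad\text{if }k\ge2\text{ and }|v_k-v_{k-1}|<K. \tag{4.9}
$$
Let $m_k(x)$ be the sum of the $n-k+1$ smallest coordinates of $x$, and from now on take $v_k=\log m_k$. Define
$$
\Psi_K(x,c)=\sum_ix_i(\log x_i-1-\tilde c_i)+\sum_{k=1}^n\int_0^{m_k}\sigma_k(c,v_1,\dots,v_{k-1},\log\mu)\,d\mu .
$$
The integrals converge because $\sigma_k$ is Lipschitz, and $\Psi_K$ is locally Lipschitz.

Fix a time at which the quantities involved are differentiable. Let $\pi(i)$ be the rank of $x_i$ in decreasing order, with ties broken arbitrarily. The function $\sum_{\pi(i)\ge k}x_i-m_k$ is nonnegative and vanishes at this time. Hence $m_k'=\sum_{\pi(i)\ge k}x_i'$, and the upper limits of the integrals contribute
$$
\sum_k\sigma_km_k'=\sum_is_{\pi(i)}x_i'
$$
to the derivative of $\Psi_K$.

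For $k\ge2$, (4.9) shows that the $k$th integrand vanishes when $2e^{-K}m_{k-1}\le\mu\le m_{k-1}$. This remains true for nearby values of $v_1,\dots,v_{k-1}$. The variation of these parameters therefore contributes at most
$$
Ce^{-K}m_{k-1}\sum_{l<k}\frac{|m_l'|}{m_l}\le Ce^{-K}|x'|,
$$
because $m_l\ge m_{k-1}$ for $l<k$. The variation of $c$ contributes at most $C|x||c'|$. Thus
$$
\frac{d\Psi_K}{dt}\le z\cdot x'+Ce^{-K}|x'|+C|x||c'|,\qquad z_i=\log x_i+s_{\pi(i)}-\tilde c_i . \tag{4.10}
$$

Put $d_i=\log x_i-v_{\pi(i)}$. Since $x_i\le m_{\pi(i)}\le nx_i$, we have $|d|_\infty\le\log n$. As $z_i=\tilde v_{\pi(i)}-\tilde c_i+d_i$, we get $|z|\le CK$ and
$$
\gamma_r\cdot z=L_{r,\pi}(\tilde c,\tilde v)+\gamma_r\cdot d,\qquad
-a_r=L_{r,\pi}(c,v)+\gamma_r\cdot d .
$$
If $|L_{r,\pi}(c,v)|<K$, then $\gamma_r\cdot z=-a_r$. Otherwise these two numbers have the same sign, and both have modulus at least $K-A\log n\ge1$. In either case
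$$
j_r\,\gamma_r\cdot z\le-|j_r|\min(|a_r|,1).
$$
Substituting this in (4.10) proves (4.8). ∎

### 4.3. The Chord–Arc Inequality

**Theorem 4.5.** *For any $\gamma_1,\dots,\gamma_R\in\mathbb Z^n$ there are a constant $C$ and a locally Lipschitz function $\Phi(x,c)$ such that*
$$
\frac{d\Phi}{dt}\le-\sum_r|j_r|+C\big(|g|+|x||c'|\big) \tag{4.11}
$$
*almost everywhere along every admissible path. Moreover, every admissible path satisfies*
$$
\sum_r\int_{t_0}^{t_1}|j_r|\,dt\le C\Big(|x(t_1)-x(t_0)|+\int_{t_0}^{t_1}|g|\,dt+\max_t|x|\int_{t_0}^{t_1}|c'|\,dt\Big). \tag{4.12}
$$

*Proof.* Let $C_1\ge1$ be a constant valid in both (4.2) and (4.8). Choose, in this order,
$$
h=\frac{\eta}{4C_1},\qquad B=\frac{2(C_1+\eta)}{\eta h},\qquad K\ge1+A\log n\ \text{ with }\ BC_1e^{-K}\le\frac\eta4 .
$$
Add $B$ times (4.8) to (4.2). For a reaction with $|a_r|\ge\eta h/2$ we have $C_1-B\min(|a_r|,1)\le-\eta$. The sums over reactions therefore total at most $-\eta J$. The two error terms proportional to $J$ total at most $\eta J/2$. Hence $\Phi=\frac2\eta(\Phi_h+B\Psi_K)$ satisfies (4.11).

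Every straight segment in $(0,\infty)^n\times\mathbb R^n$ is admissible, with $j_r=0$ and $g=x'$. Applying (4.11) to it in both directions gives
$$
|\Phi(x,c)-\Phi(\hat x,\hat c)|\le C\big(|x-\hat x|+\max(|x|,|\hat x|)\,|c-\hat c|\big).
$$
Integrating (4.11) and using this bound at the endpoints proves (4.12). ∎

**Corollary 4.6.** *Let $u$ be a nonnegative solution of a closed isothermal system with detailed balance. With $C$ depending only on the $\gamma_r$, the following hold.*

1. *The solution satisfies (1.2).*
2. *Let $0=s_0<\dots<s_N=T$ have spacing at most $h$, and let $\bar u=u(s_i)$ on $[s_i,s_{i+1})$. Then*
$$
\sup_{[s_i,s_{i+1})}|u-\bar u|\le C|u(s_{i+1})-u(s_i)|,\qquad \int_0^T|u-\bar u|\,dt\le Ch\,|u(T)-u(0)| .
$$
3. *An observation that is refreshed whenever $u$ has moved by $\varepsilon$ needs at most $C|u(T)-u(0)|/\varepsilon$ refreshes on $(0,T]$.*

*The same holds if the rate constants are limits of detailed-balanced ones, in which case some reactions may be irreversible.*

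*Proof.* Positive initial data give positive solutions, and these are admissible with $g=0$ and $c'=0$. Since $C$ is uniform, continuous dependence on the data and on the rate constants extends (1.2) to the remaining cases. Parts 2 and 3 follow because, by (1.2), the length of every arc is at most $C$ times its chord. ∎

The assimilation experiments in [1] hold each observation fixed until the next one arrives. For the systems above, part 2 bounds the error of such held data, even when the sampling does not resolve the fast reactions.

## 5. Error Analysis

Throughout this section (1.1) is isothermal and detailed-balanced. The estimates rest on one observation: the one-way rates $j_r^\pm$ damp errors, and only the net rates $j_r$ can amplify them.

### 5.1. Sensitivity of the Update Map

Put $\|\zeta\|_x^2=\sum_i\zeta_i^2/x_i$.

**Theorem 5.1.** *Let the system be closed, and suppose that all concentrations of the solution from $x$ are at least $\delta>0$ on $[0,\Delta t]$. Then*
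$$
\|DS(x)\zeta\|_{S(x)}\le\exp\Big(\frac{C\,|S(x)-x|}{\delta}\Big)\|\zeta\|_x ,
$$
*where $C$ depends only on the $\alpha_r$ and $\beta_r$.*

*Proof.* Let $\zeta(t)$ solve the linearized equation along the solution $u$. Put $v=\zeta/u$ and $Q=\sum_iu_iv_i^2$. The variation of $j_r$ is
$$
j_r^+\alpha_r\cdot v-j_r^-\beta_r\cdot v=\tfrac12j_r\,(\alpha_r+\beta_r)\cdot v-\tfrac12(j_r^++j_r^-)\,\gamma_r\cdot v .
$$
Since $Q'=2v\cdot\zeta'-\sum_iv_i^2u_i'$, we obtain
$$
Q'=-\sum_r(j_r^++j_r^-)(\gamma_r\cdot v)^2+\sum_rj_r\Big[(\beta_r\cdot v)^2-(\alpha_r\cdot v)^2-\sum_i\gamma_{r,i}v_i^2\Big]\le\frac{C}{\delta}JQ .
$$
Gronwall's inequality and (1.2) finish the proof. ∎

### 5.2. Convergence of NINNs

Let $\mathcal B=[\delta,1]^n$. Suppose that $f$ is bounded by $F$ and is $F$-Lipschitz on $\mathcal B$. Write $u_k=u(k\Delta t)$, and define
$$
\varepsilon=\sup_k|\mathcal N(w_k)-S(w_k)|+\sup_k|P(y_k^{QoI}-u_k)| .
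$$
Put $\kappa_r=k_r^++k_r^-$ and
$$
\Lambda=\lambda_{\min}\Big(\theta P+\sum_r\min(1,\kappa_r\Delta t)\,\gamma_r\gamma_r^{\mathsf T}\Big).
$$

**Assumption 5.2.** The solution $u$ stays in $\mathcal B$. For every $k$, the exact solution starting from $w_k$ lies in $\mathcal B$ during one time step.

**Theorem 5.3.** *There are positive constants $C$, $C_*$ and $c_*$, depending only on $\delta$ and the $\alpha_r,\beta_r$, with the following property. If Assumptions 3.1 and 5.2 hold and $\Lambda\ge C_*F\Delta t$, then the NINN (3.1) satisfies, for all $k\ge 0$,*
$$
|w_k-u_k|\le Ce^{-c_*\Lambda k}|w_0-u_0|+C\varepsilon\min\{k,\Lambda^{-1}\}. \tag{5.1}
$$

*Proof.* All implicit constants depend only on $\delta$ and the $\alpha_r,\beta_r$. Since $\Lambda\lesssim1$, a large $C_*$ ensures $F\Delta t\le1$. Put
$$
\nu(t)=F+\sum_r|j_r(u(t))|,\qquad \nu_k=\int_{k\Delta t}^{(k+1)\Delta t}\nu\,dt .
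$$
Theorem 4.5 with $g=f(u)$ gives
$$
\sum_{i=l}^{k-1}\nu_i\lesssim1+(k-l)F\Delta t. \tag{5.2}
$$
In particular $\nu_k\lesssim1$.

*Step 1: relative entropy.* On the $k$th step, let $z$ be the exact solution starting from $w_k$. Theorem 4.5 also gives $\int|z'|\,dt\lesssim1$ over this step. Put
$$
e=z-u,\qquad \ell=\log(z/u),\qquad \mathcal H(z|u)=\sum_i\big(z_i\log(z_i/u_i)-z_i+u_i\big),
$$
and let $\mathcal H_k=\mathcal H(w_k|u_k)$. On $\mathcal B$ we have $\mathcal H\asymp|e|^2\asymp|\ell|^2$, and the same holds for each summand.

With the rates on the right evaluated at $u$,
$$
j_r(z)-j_r(u)=\tfrac12(j_r^++j_r^-)\big((z/u)^{\alpha_r}-(z/u)^{\beta_r}\big)+\tfrac12j_r\big((z/u)^{\alpha_r}+(z/u)^{\beta_r}-2\big).
$$
By the mean value theorem,
$$
e'=-\sum_r\rho_r(t)(\gamma_r\cdot\ell)\gamma_r+O(\nu|e|),\qquad\rho_r\asymp\kappa_r . \tag{5.3}
$$
Since $\mathcal H'=\ell\cdot e'+(\ell-e/u)\cdot u'$, it follows that
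$$
\mathcal H'\le-\sum_r\rho_r(\gamma_r\cdot\ell)^2+C\nu\mathcal H.
$$
Let $t_*=(k+1)\Delta t$, and let $\mathcal D$ be the integral of $\sum_r\rho_r(\gamma_r\cdot\ell)^2$ over the step. Gronwall's inequality gives
$$
\mathcal H(t_*)+\mathcal D\le e^{C\nu_k}\mathcal H_k,\qquad \sup|e|^2\lesssim\mathcal H_k . \tag{5.4}
$$

*Step 2: the dissipation controls the end of the step.* Put $Z=(\mathcal D+\nu_k\mathcal H_k)^{1/2}$. We claim that
$$
\sum_r\min(1,\kappa_r\Delta t)\big(\gamma_r\cdot\ell(t_*)\big)^2\lesssim Z^2 . \tag{5.5}
$$
At some time $s$ in the step, $\sum_r\kappa_r\Delta t\,(\gamma_r\cdot\ell(s))^2\lesssim\mathcal D$. It therefore suffices to prove $|\ell(t_*)-\ell(s)|\lesssim Z$.

Call reaction $r$ fast if $\kappa_r\Delta t\ge1$. Let the columns of $U$ be an orthonormal basis of the span of the fast $\gamma_r$. By Cauchy–Schwarz and (5.4), the terms of (5.3) other than the fast reactions have $L^1$ norm $O(Z)$ over the step. Also $\ell'=e'/z+O(\nu|e|)$. Hence $\zeta=U^{\mathsf T}\ell$ satisfies
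$$
\zeta'=-ML\zeta+b,\qquad M=U^{\mathsf T}\operatorname{diag}(1/z)\,U,\qquad \int|b|\,dt\lesssim Z,
$$
where $L=\sum_{\rm fast}\rho_rU^{\mathsf T}\gamma_r\gamma_r^{\mathsf T}U$ is positive semidefinite. The quantity $Q=\zeta\cdot M^{-1}\zeta\asymp|\zeta|^2$ therefore obeys
$$
Q'\le C|z'|Q+C|b|\sqrt Q.
$$
Since $|\zeta(s)|\lesssim Z$ and $\int|z'|\,dt\lesssim1$, we get $|\zeta(t_*)|\lesssim Z$.

Write $\Delta e$, $\Delta\ell$, $\Delta u$ for the increments from $s$ to $t_*$. We have shown that
$$
|U^{\mathsf T}\Delta\ell|\lesssim Z,\qquad |(I-UU^{\mathsf T})\Delta e|\lesssim Z .
$$
Let $D_z$ and $D_u$ be the diagonal matrices of difference quotients of the logarithm between these two times, along $z$ and $u$. Their entries are comparable to $1$, and $|D_z-D_u|\lesssim\sup|e|$. Since $|\Delta u|\lesssim\nu_k$,
$$
\Delta\ell=D_z\Delta e+(D_z-D_u)\Delta u=D_z\Delta e+O(Z).
$$
Splitting $\Delta e\cdot\Delta\ell$ along the range of $U$ and its orthogonal complement now gives $|\Delta e|^2\lesssim Z(|\Delta e|+Z)$. Hence $|\Delta e|+|\Delta\ell|\lesssim Z$, which proves (5.5).

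*Step 3: feedback.* At time $t_*$ put $z^+=z-\Theta_k(z-u)\in\mathcal B$ and $\mathcal H^+=\mathcal H(z^+|u)$. Each summand of $\mathcal H(\cdot|u)$ is convex and vanishes at $u_i$. So, for some $c_1>0$,
$$
\mathcal H^+\le\mathcal H(t_*)-c_1\theta|P\ell(t_*)|^2 .
$$
By (5.5) and the definition of $\Lambda$,
$$
\Lambda\mathcal H^+\lesssim\Lambda|\ell(t_*)|^2\lesssim\theta|P\ell(t_*)|^2+\mathcal D+\nu_k\mathcal H_k .
$$
Together with (5.4), these inequalities give $(1+c_2\Lambda)\mathcal H^+\le e^{C\nu_k}\mathcal H_k$ for some $c_2>0$.

Finally, $|w_{k+1}-z^+|\le\varepsilon$, and $\mathcal H(\cdot|u)^{1/2}$ is Lipschitz on $\mathcal B$. Since $\Lambda\lesssim1$, there is $c_*>0$ such that
$$
\mathcal H_{k+1}^{1/2}\le e^{C\nu_k-2c_*\Lambda}\,\mathcal H_k^{1/2}+C\varepsilon .
$$
If $C_*$ is large enough, (5.2) bounds the product of these factors from step $l$ to step $k-1$ by $Ce^{-c_*\Lambda(k-l)}$. Iterating gives (5.1). ∎

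### 5.3. Error Summary

The rate constants enter (5.1) only through $\Lambda$, which cannot decrease when a reaction is made faster. The condition on $\Lambda$ concerns the mechanism and the sensors. It replaces the hypothesis in [1] on the direction of the unknown error.

For a closed system, $\Lambda>0$ is necessary for any method of recovery. If $\Lambda=0$, there is $v\ne0$ with $Pv=0$ and $\gamma_r\cdot v=0$ for all $r$. The states $\exp(c+sv)$, $s\in\mathbb R$, are then distinct equilibria with identical observations.

Assumption 5.2 holds automatically for small errors. Suppose that $u$ stays in $[2\delta,\frac12]^n$, that $\Lambda>0$, and that the other hypotheses of Theorem 5.3 hold, with the network error in $\varepsilon$ measured uniformly on $\mathcal B$. If $|w_0-u_0|+\varepsilon/\Lambda$ is below a threshold depending only on $\delta$ and the $\alpha_r,\beta_r$, then (5.1) and (5.4) keep all the states in $\mathcal B$, by induction on $k$.

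## 6. Chemical Kinetics

**The exponent $1/\delta$ is sharp.** Consider
$$
A+2X+Y\rightleftharpoons B+3X,\qquad A+X+2Y\rightleftharpoons B+3Y,
$$
with all rate constants equal to $1$. This system is detailed-balanced with $c=0$. Start from $(a,b,x,y)=(\frac9{10},\frac1{10},\delta,\delta)$, where $\delta\le\frac1{10}$. Then $x=y=\delta$ for all time, $a+b=1$, and $a'=-2\delta^3(a-b)$.

In general,
$$
(x-y)'=2(x-y)\big[axy-b(x^2+xy+y^2)\big].
$$
An infinitesimal perturbation in the direction $(0,0,1,-1)$ therefore keeps its direction, by symmetry, and grows at the rate $2\delta^2(a-3b)$. By the time $a=\frac45$, it has been multiplied by
$$
\exp\Big(\frac1\delta\int_{4/5}^{9/10}\frac{4a-3}{2a-1}\,da\Big)\ge\exp\Big(\frac1{30\,\delta}\Big).
$$
The change in composition is independent of $\delta$, so the order of the exponent in Theorem 5.1 cannot be improved. Multiplying all rate constants by a common factor fits this amplification into any prescribed time step. Thus, unlike (1.2), a sensitivity bound cannot be uniform down to zero concentration.

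**Detailed balance is needed.** Consider $2X+Y\rightleftharpoons3X$ and $X+2Y\rightleftharpoons3Y$, each with forward constant $\kappa$ and backward constant $\kappa/4$. The state $x=y=1$ is steady, although both net rates equal $3\kappa/4$. Perturbations of $x-y$ grow like $e^{\kappa t/2}$. Both (1.2) and the estimate of Theorem 5.1 fail for this reversible system.

**The constant depends on the network.** In the irreversible limit of the chain $X_1\rightleftharpoons\dots\rightleftharpoons X_n$, converting one unit of $X_1$ into $X_n$ has total extent $n-1$ and chord $\sqrt2$.

## 7. Conclusions

In closed isothermal kinetics with detailed balance, the stoichiometry alone bounds the total amount of reaction in terms of the net change in composition. With concentrations in $[\delta,1]$, this gives a sensitivity bound of sharp order and a NINN error estimate that do not deteriorate with stiffness.

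Three limitations remain. The constant in (1.2) comes from a compactness argument and is not explicit. The NINN estimate is isothermal and needs a positive lower bound on the concentrations, so it does not cover the ignition experiment of [1]. For variable temperature, (4.12) still holds, but the total variation of $c$ appears on its right side. We do not know whether this term can be removed for adiabatic systems.
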